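# On the Cost of Turning a 2-Edge Connected Subgraph into a Tour

Claude

*Autonomous unpublished manuscript*

## Abstract

For metric costs, the 2-edge connected multi-subgraph problem ($2EC$) and the Travelling Salesman Problem ($TSP$) have the same linear programming bound. Every tour is 2-edge connected, so their integrality gaps satisfy $\alpha 2EC\le\alpha TSP^{\triangle}$. Alexander, Boyd and Elliott-Magwood studied $\alpha 2EC$ partly as evidence about $\alpha TSP^{\triangle}$, and conjectured that $\alpha 2EC=\frac65$. We ask whether their conjecture would actually imply a better bound for the $TSP$.

We prove that for every metric, an optimal tour costs at most two thirds of the combined cost of an optimal $2EC$ solution and a minimum spanning tree. This was known for unweighted graph metrics, and we show that it is best possible at every ratio between the two costs. It gives $\alpha TSP^{\triangle}\le\frac23(1+\alpha 2EC)$, so the $\frac65$ conjecture, if true, implies $\alpha TSP^{\triangle}\le\frac{22}{15}$. We also find, for every $n$, the exact worst-case ratio between the $TSP$ and $2EC$ optima over metrics on $n$ points.

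## 1 Introduction

Let $K_n=(V,E)$ be the complete graph on $n\ge3$ vertices, with costs $c\in\mathbf R^E$, $c\ge0$, $c\neq0$. The costs are *metric* if they satisfy the triangle inequality. The problem $2EC$ asks for a cheapest 2-edge connected spanning multi-subgraph of $K_n$, the $TSP$ asks for a cheapest Hamiltonian cycle (a *tour*), and $MST$ asks for a cheapest spanning tree. We write $opt(\cdot)$ for the optimal value of a problem.

Let $\delta(S)$ be the set of edges with exactly one end in $S$, and write $x(F)=\sum_{e\in F}x_e$. The linear programming relaxation $2EC^{LP}$ is

$$\min\{cx:\ x(\delta(S))\ge2\text{ for all }\emptyset\ne S\subsetneq V,\ \ x\ge0\}.\tag{1}$$

Adding the equations $x(\delta(v))=2$ for $v\in V$ gives the *Subtour Elimination Problem* ($SEP$), the usual relaxation of the $TSP$. For metric costs the two relaxations have the same value [7]. Their *integrality gaps* are

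$$\alpha 2EC=\sup_{c}\frac{opt(2EC)}{opt(2EC^{LP})},\qquad \alpha TSP^{\triangle}=\sup_{c\text{ metric}}\frac{opt(TSP)}{opt(SEP)}.$$

A subscript $n$ restricts the supremum to instances on $n$ vertices.

Wolsey [18] proved that $\alpha TSP^{\triangle}\le\frac32$. This was improved by Karlin, Klein and Oveis Gharan [11], and the best published bound we know is about $\frac32-10^{-34}$ [9]. The best known lower bound is widely believed to be the truth.

**Conjecture 1** $\alpha TSP^{\triangle}=\frac43$.

Carr and Ravi [4] conjectured a bound of $\frac43$ for $2EC$ as well. Alexander, Boyd and Elliott-Magwood [1] computed $\alpha 2EC_n$ for $n\le10$, gave a family of instances whose ratio tends to $\frac65$, and proposed a sharper statement.

**Conjecture 2** ([1]) $\alpha 2EC=\frac65$.

Boyd and Legault [3] proved this bound for the class of half-triangle solutions. To our knowledge both conjectures are open.

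Part of the motivation in [1] is the inequality $\alpha 2EC\le\alpha TSP^{\triangle}$, which makes an upper bound on $\alpha 2EC$ circumstantial evidence for Conjecture 1. We ask whether this inequality has a useful converse. *Would Conjecture 2 improve the upper bound on $\alpha TSP^{\triangle}$?*

The classical comparisons do not answer this. For metric costs they are

$$opt(TSP)\le2\,opt(MST),\qquad opt(TSP)\le opt(MST)+\tfrac12opt(2EC),\qquad opt(TSP)\le\tfrac43opt(2EC).\tag{2}$$

The first comes from doubling a tree, the second from the analysis of Christofides' algorithm in [6, 18], and the third is due to Monma, Munson and Pulleyblank [14]. Under Conjecture 2 the last two give only $\alpha TSP^{\triangle}\le\frac85$.

In this paper we prove that for all metric costs

$$opt(TSP)\le\tfrac23\big(opt(2EC)+opt(MST)\big).\tag{3}$$

Since $opt(MST)\le opt(2EC)\le2\,opt(MST)$, this implies all three bounds in (2). It is strictly stronger than each of them except at the two ends of that range, and we show that it cannot be improved anywhere in the range. From (3) we obtain

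$$\alpha 2EC\le\alpha TSP^{\triangle}\le\tfrac23(1+\alpha 2EC).\tag{4}$$

Thus Conjecture 2 implies $\alpha TSP^{\triangle}\le\frac{22}{15}=\frac32-\frac1{30}$. More generally, a proof of $\alpha 2EC\le\frac54-\varepsilon$ would give $\alpha TSP^{\triangle}\le\frac32-\frac23\varepsilon$. The same transfer holds for approximation algorithms. We do not obtain a new unconditional numerical bound on either gap.

The closest earlier result is due to Sebő and Vygen [17]. Using the method of Mömke and Svensson [13], they showed that a 2-edge connected graph with $n$ vertices and $m$ edges has a spanning closed walk of length at most $\frac23(m+n-1)$. They deduced the analogue of (4) for the metrics of unweighted graphs, and the form of (3) and (4) is theirs. With general costs, that argument charges for a spanning tree *contained in the 2-edge connected subgraph*, and the cheapest such tree can cost almost $2\,opt(MST)$. Our contribution is to show that any spanning tree of $K_n$ can be charged instead.

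We also answer the corresponding question for a fixed number of vertices. Let $\beta_n$ be the largest value of $opt(TSP)/opt(2EC)$ over metric costs on $n$ vertices. By [14], $\sup_n\beta_n=\frac43$. For an integer $s\ge3$ put

$$\sigma(s)=\min\Big\{\frac1{k_1}+\frac1{k_2}+\frac1{k_3}:\ k_1,k_2,k_3\text{ positive integers with sum }s\Big\}.$$

We prove that $\beta_n=1$ for $n\le7$, and that

$$\beta_n=1+\frac1{3+2\sigma(n-5)}\qquad\text{for all }n\ge8.\tag{5}$$

Section 2 gives two ways of building a tour from a 2-edge connected subgraph. In Section 3 we deduce (3), (4) and (5), and give the examples which show that (3) and (5) are sharp.

## 2 Converting a 2-Edge Connected Subgraph into a Tour

All multigraphs in this section have vertex set $V$. We identify a multigraph with its collection of edges, and treat parallel copies as distinct. A multigraph is *Eulerian* if it is connected and all its degrees are even. For metric costs, an Eulerian multigraph can be shortcut to a tour of no greater cost.

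A *cut* of a multigraph $H$ is a set $\delta_H(S)$ with $S\subseteq V$. The symmetric difference of two cuts is a cut. Call $J\subseteq H$ a *parity set* if every degree of $H-J$ is even. In that case $H-J$ meets every cut in an even number of edges, so

$$|J\cap C|\equiv|C|\pmod 2\qquad\text{for every cut }C\text{ of }H.\tag{6}$$

Our first lemma is standard, and versions of it underlie both [13] and [14]. We include the proof because we need the probabilities to be exactly $\frac13$.

**Lemma 3** *Every 2-edge connected multigraph $H$ has a random parity set $J$ such that $\Pr[e\in J]=\frac13$ for all $e\in H$. Every outcome of positive probability contains exactly one edge of each cut of size three.*

**Proof** Let $T$ be the set of vertices of odd degree in $H$. The parity sets are exactly the $T$-joins of $H$. By the theorem of Edmonds and Johnson [5] (see [15, Chapter 29]), the convex hull of their incidence vectors consists of those $y\in[0,1]^H$ for which

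$$y(\delta_H(S)\setminus F)+|F|-y(F)\ge1$$

whenever $S\subseteq V$, $F\subseteq\delta_H(S)$ and $|S\cap T|+|F|$ is odd.

If every entry of $y$ is $\frac13$, the left-hand side equals $\frac13(|\delta_H(S)|+|F|)$. Since $|\delta_H(S)|\equiv|S\cap T|\pmod2$, the integer $|\delta_H(S)|+|F|$ is odd. In particular $\delta_H(S)$ is nonempty and so has at least two edges. The integer is therefore at least three. Hence $y$ lies in the convex hull, which gives the required distribution.

By (6), $J$ always contains at least one edge of a cut of size three. The expected number of such edges is one, so it always contains exactly one. □

Deleting $J$ makes all degrees even, but may disconnect $H$. We will reconnect it with doubled edges. This scheme was used for the path version of the $TSP$ by Sebő and van Zuylen [16], and more recently in [8] and [12]. The next lemma shows that the cost of reconnecting through an unrelated tree $M$ is bounded by a *linear* function of $J$ whose coefficients sum to $c(M)$. Its ingredients are the usual exchange between two spanning trees and the counting of components along Kruskal's algorithm, which is also used for reconnection in [12].

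**Lemma 4** *Let $H$ be a connected multigraph, let $M$ be a spanning tree of $K_n$, and let $c\ge0$. In polynomial time we can find prices $r_e\ge0$, $e\in H$, with $r(H)=c(M)$ and the following property. For every $J\subseteq H$ there is a set $F\subseteq M$, computable in polynomial time, such that $(H-J)+F$ is connected and $c(F)\le r(J)$.*

**Proof** Regard the edges of $M$ as distinct from those of $H$. Number them $f_1,\dots,f_{n-1}$ in order of nondecreasing cost, and let $M_i=\{f_1,\dots,f_i\}$, with $M_0=\emptyset$.

Let $B_0$ be any spanning tree of $H$. For $i=1,\dots,n-1$, the unique cycle of $B_{i-1}+f_i$ is not contained in $M$, so it contains an edge $g_i$ of $H$. Put $B_i=B_{i-1}+f_i-g_i$. Then $B_0=\{g_1,\dots,g_{n-1}\}$, and for every $i$ the set

$$B_i=M_i\cup\{g_{i+1},\dots,g_{n-1}\}$$

is a spanning tree. Give $g_i$ the price $c(f_i)$, and give every other edge of $H$ the price zero. Then $r(H)=c(M)$.

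Given $J$, let $F$ consist of those $f_i$ whose ends lie in different components of $(H-J)+M_{i-1}$. By induction on $i$, the multigraphs $(H-J)+(F\cap M_i)$ and $(H-J)+M_i$ have the same components. Hence $(H-J)+F$ is connected, and $(H-J)+M_i$ has exactly $1+|F\setminus M_i|$ components.

On the other hand, $(H-J)+M_i$ contains the forest $B_i\setminus J$, which has $1+|J\cap B_i|$ components. Therefore

$$|F\cap\{f_{i+1},\dots,f_{n-1}\}|\le|J\cap\{g_{i+1},\dots,g_{n-1}\}|\qquad\text{for }0\le i\le n-2.$$

Multiply this by $c(f_{i+1})-c(f_i)\ge0$, where $c(f_0)$ means $0$, and sum over $i$. The left-hand sides sum to $c(F)$ and the right-hand sides sum to $r(J)$. □

The two lemmas give our first construction. It does not need the triangle inequality.

**Theorem 5** *Let $H$ be a 2-edge connected spanning multi-subgraph of $K_n$, let $M$ be a spanning tree of $K_n$, and let $c\ge0$. In polynomial time we can find an Eulerian multigraph, made of copies of edges of $H$ and $M$, whose cost is at most $\frac23(c(H)+c(M))$.*

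**Proof** Take the prices $r$ of Lemma 4, and give each $e\in H$ the weight $2r_e-c_e$. Find a parity set $J$ of minimum weight. This is a minimum $T$-join problem, which can be solved in polynomial time for weights of either sign [15, Chapter 29]. By Lemma 3,

$$2r(J)-c(J)\le\tfrac13\big(2c(M)-c(H)\big).$$

Let $F$ be the set which Lemma 4 gives for $J$, and add two copies of each edge of $F$ to $H-J$. The result is Eulerian, and its cost is

$$c(H)-c(J)+2c(F)\le c(H)+2r(J)-c(J)\le\tfrac23\big(c(H)+c(M)\big).$$

□

For a fixed number of vertices we need a second construction, which takes account of the most expensive edges of $H$. We start from the following part of the structure theorem of Monma, Munson and Pulleyblank [14], in the form given in [1, Lemma 4 and Theorem 5].

**Theorem 6** *For metric costs, $2EC$ has an optimal solution $H$ which is a simple graph, is minimally 2-edge connected, and has only vertices of degree two and three.*

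Fix a graph $H$ with these three properties, and suppose that it is not a cycle. Put $\mu=|H|-n+1$. Then $H$ has $2(\mu-1)$ vertices of degree three, so $\mu\ge2$.

Two edges are *in series* if they are equal or form a cut. Taking symmetric differences shows that this is an equivalence relation. Let $E_1,\dots,E_q$ be its classes. By minimality every edge lies in a cut of size two, so $|E_i|\ge2$. By (6), every parity set is a union of classes.

Choose a most expensive edge $e_i$ in each class $E_i$, let $w_i$ be its cost, and number the classes so that $w_1\ge\dots\ge w_q$. Let $R=\{e_1,\dots,e_q\}$. Following the idea of Mömke and Svensson [13], we look for edges which can be deleted, rather than doubled, when they lie in the parity set.

**Lemma 7** *We have $q\ge3$, and there is a set $Q\subseteq R$ of $\mu+1$ edges such that*

1. *$e_1,e_2,e_3\in Q$, and*
2. *$Q$ contains exactly one nonempty cut of $H$, and this cut has size three.*

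**Proof** Call $X\subseteq H$ *free* if it contains no nonempty cut, that is, if $H-X$ is connected. The free sets are the independent sets of the cographic matroid of $H$, which has rank $\mu$. Edges in series are parallel in this matroid, so $R$ also has rank $\mu$. Hence every free subset of $R$ extends to a free set $B\subseteq R$ of size $\mu$, and then $H-B$ is a spanning tree.

We claim that for every such $B$ there is an $e\in R\setminus B$ for which $B+e$ contains a cut of size three. Root the tree $H-B$ at a vertex which has degree three in $H$. Among all vertices of degree three in $H$, let $v$ be one farthest from the root in this tree. There are at least two such vertices, so $v$ is not the root.

Let $S$ consist of $v$ and its descendants. The degrees in $H$ of the vertices of $S$ sum to $2|S|+1$, and at least $|S|-1$ edges have both ends in $S$. Thus $|\delta_H(S)|$ is odd and at most three. As $H$ has no bridge, $\delta_H(S)=\{g,b,b'\}$, where $g$ is the tree edge above $v$ and $b,b'\in B$.

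Let $e$ be the edge of $R$ in series with $g$. Then $e\notin B$, since otherwise the symmetric difference of $\{g,b,b'\}$ and $\{g,e\}$ would be a nonempty cut inside $B$. Moreover $\{e,b,b'\}$ is a cut: it is $\delta_H(S)$ if $e=g$, and is that symmetric difference otherwise. This proves the claim. In particular $q\ge\mu+1\ge3$.

If $\{e_1,e_2,e_3\}$ is free, extend it to $B$ and take $e$ from the claim. If it is not free then it is itself a cut, because any two edges of $R$ form a free set. In that case extend $\{e_1,e_2\}$ to $B$ and take $e=e_3$, which cannot lie in $B$.

In both cases $Q=B+e$ has $\mu+1$ edges, includes $e_1,e_2,e_3$, and contains a cut of size three. Two different nonempty cuts in $Q$ would both contain $e$, and their symmetric difference would be a nonempty cut in $B$. So this cut is unique. □

We also need two facts about $\sigma$. It is decreasing, and

$$\sigma(s)\le\frac9{s-1}\qquad\text{for }s\ge3.\tag{7}$$

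Indeed, for $s=3k$ or $s=3k+1$ we have $\sigma(s)\le3/k\le9/(s-1)$. For $s=3k+2$ we have $\sigma(s)\le\frac1k+\frac2{k+1}=\frac{3k+1}{k(k+1)}\le\frac9{3k+1}$.

**Lemma 8** *Let $c$ be metric and let $H$ have the three properties in Theorem 6. If $D=opt(TSP)-c(H)$ is positive, then $n\ge8$ and*

$$c(H)\ge\big(3+2\sigma(n-5)\big)D.$$

**Proof** Since $D>0$, the graph $H$ is not a cycle. Take $Q$ from Lemma 7 and the random parity set $J$ from Lemma 3. We consider only outcomes of positive probability.

The set $J$ contains just one edge of the unique nonempty cut in $Q$, so $H-(J\cap Q)$ is connected. Deleting the edges of $J\cap Q$ from $H$ and doubling those of $J\setminus Q$ therefore gives an Eulerian multigraph. Hence every outcome satisfies

$$D\le c(J)-2c(J\cap Q).\tag{8}$$

Taking expectations gives $3D\le c(H)-2c(Q)$, and so

$$c(H)\ge3D+2(w_1+w_2+w_3).\tag{9}$$

It remains to show that $n\ge8$ and $w_1+w_2+w_3\ge\sigma(n-5)D$.

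Put $k_i=|E_i|-2$ if $e_i\in Q$, and $k_i=|E_i|$ otherwise. These are nonnegative integers with sum

$$s=|H|-2(\mu+1)=n-3-\mu.$$

Since $J$ is a union of classes and every edge of $E_i$ costs at most $w_i$, inequality (8) gives

$$D\le\sum_{i:\,E_i\subseteq J}k_iw_i.\tag{10}$$

Thus $J$ always contains a class with $k_iw_i>0$. Each class lies in $J$ with probability $\frac13$, so there are at least three such classes. It follows that $w_3>0$ and $s\ge3$, and hence that $n\ge\mu+6\ge8$.

Suppose first that $\mu=2$. Then $H$ consists of three paths joining its two vertices of degree three, and these paths are the classes. By Lemma 3, $J$ is exactly one of the paths, and each path occurs with probability $\frac13$. So (10) gives $k_iw_i\ge D$ for $i=1,2,3$. The $k_i$ are therefore positive integers with sum $n-5$, and

$$w_1+w_2+w_3\ge D\Big(\frac1{k_1}+\frac1{k_2}+\frac1{k_3}\Big)\ge\sigma(n-5)D.$$

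Now suppose that $\mu\ge3$, so that $s\le n-6$. Put

$$a_1=k_1w_1,\qquad a_2=k_2w_2,\qquad a_3=(k_3+\dots+k_q)w_3.$$

For $j\in\{1,2,3\}$, let $Y_j$ be the sum of $k_iw_i$ over those $i\ge j$ with $E_i\subseteq J$. This random variable is nonnegative, and its mean is at most $\frac13(a_j+\dots+a_3)$. With probability at least $\frac{4-j}3$, the set $J$ contains no class $E_i$ with $i<j$, and then $Y_j\ge D$ by (10). Therefore

$$a_j+\dots+a_3\ge(4-j)D\qquad\text{for }j=1,2,3.$$

Let $u_0=0$ and $u_j=1/w_j$, so that $u_0\le u_1\le u_2\le u_3$. Then

$$s=\sum_{j=1}^3a_ju_j=\sum_{j=1}^3(u_j-u_{j-1})(a_j+\dots+a_3)\ge D(u_1+u_2+u_3)\ge\frac{9D}{w_1+w_2+w_3},$$

where the last step is the inequality between the arithmetic and harmonic means. By (7),

$$w_1+w_2+w_3\ge\frac{9D}{n-6}\ge\sigma(n-5)D.$$

In both cases the lemma follows from (9). □

## 3 Results

We begin with the question asked in Section 1.

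**Theorem 9** *Inequality (3) holds for all metric costs. Moreover:*

1. *For every $n\ge3$ we have $\alpha TSP_n^{\triangle}\le\frac23\big(1-\frac1n+\alpha 2EC_n\big)$. Hence $\alpha TSP^{\triangle}\le\frac23(1+\alpha 2EC)$, and Conjecture 2 implies $\alpha TSP^{\triangle}\le\frac{22}{15}$.*
2. *A polynomial-time $\rho$-approximation algorithm for $2EC$ yields a polynomial-time $\frac23(1+\rho)$-approximation algorithm for the metric $TSP$.*
3. *Let $x$ be feasible for $SEP$. If $\rho x$ dominates a convex combination of 2-edge connected spanning multigraphs, then $\frac23(1+\rho)x$ dominates a convex combination of Eulerian spanning multigraphs.*

**Proof** For (3), apply Theorem 5 to an optimal solution of $2EC$ and a minimum spanning tree, and shortcut the result.

If $x$ is feasible for $SEP$, then $(1-\frac1n)x$ lies in the spanning tree polytope (see [10, 18]). Hence

$$opt(MST)\le(1-\tfrac1n)\,cx\qquad\text{for all }c\ge0.\tag{11}$$

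Also $opt(2EC)\le\alpha 2EC_n\cdot opt(2EC^{LP})\le\alpha 2EC_n\cdot opt(SEP)$. Substituting these two bounds in (3) proves the first statement.

For the second, apply Theorem 5 to the output $H$ of the given algorithm and a minimum spanning tree $M$. We have $c(H)\le\rho\,opt(2EC)\le\rho\,opt(TSP)$ and $c(M)\le opt(TSP)$.

If the third statement failed, a separating hyperplane would give costs $c\ge0$ under which every Eulerian spanning multigraph costs more than $\frac23(1+\rho)cx$. But the hypothesis gives a 2-edge connected $H$ with $c(H)\le\rho\,cx$, and (11) gives a spanning tree $M$ with $c(M)\le cx$. This contradicts Theorem 5. □

We now turn to examples. Let $G$ be a connected graph on $V$ with positive edge weights, and let $c$ be its shortest-path metric. Then $opt(MST)$, $opt(2EC)$ and $opt(TSP)$ are the least weights of a connected, a 2-edge connected and an Eulerian spanning multi-subgraph of $G$, respectively. In one direction, replace each edge of $K_n$ by a shortest path of $G$. In the other, use the fact that $c_e$ is at most the weight of $e$, and shortcut if necessary.

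For positive integers $k_1,k_2,k_3$, let $\Theta(k_1,k_2,k_3)$ consist of two vertices joined by three internally disjoint paths, where the $i$th path has $k_i+2$ edges, each of weight $1/k_i$. Three long paths form the classical example for the ratio $\frac43$, and similar weights were used by Benoit and Boyd [2]. This graph has $k_1+k_2+k_3+5$ vertices and total weight

$$W=3+2\Big(\frac1{k_1}+\frac1{k_2}+\frac1{k_3}\Big).$$

We claim that its metric satisfies

$$opt(2EC)\le W,\qquad opt(TSP)=W+1.\tag{12}$$

The inequality holds because the graph is 2-edge connected. For the equation, consider an Eulerian spanning multi-subgraph. The multiplicities along any one path have the same parity, and they are even on at least one path, since the two end vertices have even degree. A path with odd multiplicities contributes at least its own weight, $1+2/k_i$. On a path with even multiplicities at most one edge can be absent, so the contribution is at least $2(k_i+1)/k_i$, which is its weight plus one. Hence $opt(TSP)\ge W+1$. Equality is attained by doubling one path and deleting both copies of one of its edges.

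These examples show that (3), together with the trivial inequalities, describes all possible proportions between the three optima, up to taking limits.

**Theorem 10** *As $c$ ranges over all metric costs on any number of vertices, the closure of the set of points*

$$\left(\frac{opt(2EC)}{opt(MST)},\ \frac{opt(TSP)}{opt(MST)}\right)$$

*is the triangle with corners $(1,1)$, $(1,\frac43)$ and $(2,2)$.*

**Proof** By (3), every such point $(p,t)$ satisfies $1\le p\le t\le\frac23(1+p)$. These inequalities define the triangle.

For the converse, consider the triple $(opt(MST),opt(2EC),opt(TSP))$ for three weighted graphs.

- For a cycle of $k$ edges of weight $1/k$, it tends to $(1,1,1)$ as $k\to\infty$.
- For $\Theta(k,k,k)$ we have $opt(MST)=W-2/k$, so by (12) it tends to $(3,3,4)$.
- For a path of two edges of weight $\frac12$, it equals $(1,2,2)$.

Scaling the weights scales the triple. If two graphs are glued at a single vertex, their triples add, because a spanning multi-subgraph of the union is connected, 2-edge connected or Eulerian exactly when both of its parts are. So every positive combination of the three limiting triples is a limit of triples of metrics. This gives the whole triangle. □

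Next we fix the number of vertices.

**Theorem 11** *We have $\beta_n=1$ for $3\le n\le7$, and $\beta_n=1+1/(3+2\sigma(n-5))$ for $n\ge8$. For $n\ge8$ the maximum is attained by $\Theta(k_1,k_2,k_3)$, where the $k_i$ sum to $n-5$ and differ by at most one.*

**Proof** Let $c$ be metric and let $H$ be the optimal solution given by Theorem 6. If $opt(TSP)>c(H)$, then Lemma 8 shows that $n\ge8$ and

$$\frac{opt(TSP)}{opt(2EC)}=1+\frac D{c(H)}\le1+\frac1{3+2\sigma(n-5)}.$$

By convexity, the minimum defining $\sigma(n-5)$ is attained when the $k_i$ differ by at most one. For that choice $W=3+2\sigma(n-5)$, and (12) gives the matching lower bound. □

The case $n\le7$ is also implicit in the structure theory of [14]. When $n\ge8$ and $n\equiv2\pmod3$, the formula simplifies to $\beta_n=\frac43-\frac2{n+1}$.

Table 1 lists the first values of $\beta_n$. For comparison, its last column gives the $TSP$ integrality gap on two fewer vertices, as reported in [1] following [2]. The starred entries were computed there over half-integer extreme points only.

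**Table 1:** The worst-case ratio between the $TSP$ and $2EC$ optima.

| $n$ | $(k_1,k_2,k_3)$ | $\beta_n$ | $\alpha TSP^{\triangle}_{n-2}$ |
|---|---|---|---|
| 8 | (1,1,1) | 10/9 | 10/9 |
| 9 | (1,1,2) | 9/8 | 9/8 |
| 10 | (1,2,2) | 8/7 | 8/7 |
| 11 | (2,2,2) | 7/6 | 7/6 |
| 12 | (2,2,3) | 20/17 | 20/17 |
| 13 | (2,3,3) | 19/16 | 19/16\* |
| 14 | (3,3,3) | 6/5 | 6/5\* |
| 15 | (3,3,4) | 35/29 | 35/29\* |
| 16 | (3,4,4) | 17/14 | 17/14\* |

The last two columns agree throughout, although we have not proved that $\alpha TSP^{\triangle}_{n-2}=\beta_n$ in general. Theorem 11 also bears on the observation in [1] that $\alpha 2EC_n=\alpha TSP_n^{\triangle}$ for $n\le9$. For $n\le7$ the two problems have the same optimum on every metric instance. For $n=8$ and $n=9$ the gaps coincide even though the optima can differ, by factors of up to $\frac{10}9$ and $\frac98$.

Theorem 10 shows that the upper bound in (4) cannot be improved by finding a better inequality between the three integer optima alone. It leaves open whether the linear programming bound can take the place of $opt(2EC)$ in (3). By (11), a positive answer would prove Conjecture 1, and Theorem 9 gives a positive answer whenever $2EC^{LP}$ has an integer optimal solution.

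**Question 12** *Is $opt(TSP)\le\frac23\big(opt(SEP)+opt(MST)\big)$ for all metric costs?*
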